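\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{An Exact Actuator-Gain Condition for Incremental Input-to-State Stabilization of Unknown Strict-Feedback Systems\\ by Static Feedback}
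\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incremental input-to-state stability ($\delta$-ISS) asks that any two trajectories approach each other, up to a term measuring the difference of their inputs. We study when one static feedback $u=k(x)+v$ can enforce it globally, with no prior bound on $v$, for a whole class of unknown multi-input strict-feedback systems. The drift is known only through a growth bound on its value and Jacobian. The gain matrices are constant and lie in known compact sets. Suppose that, in suitable fixed bases at each stage, all possible gains have positive leading principal minors. Then, for every growth bound and without data, a backstepping design gives exponential $\delta$-ISS with no offset, in the metric of the backstepping coordinates. Our main result is a converse for the actuator gain. If the growth bound is not dominated by a polynomial, and one $C^1$ feedback succeeds on an open set of actuator gains, then that set satisfies the minor condition. This holds whichever metrics are used, provided they induce the usual topology. In a planar example, a cubic drift already rules out $\delta$-ISS by such feedback, although ordinary input-to-state stabilization remains possible.
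\end{abstract}

\section{Introduction}
An incrementally stable system forgets its initial condition: its trajectories are attracted to one another, whatever input drives them. The property underlies results on synchronization \cite{stan} and on finite abstractions of control systems \cite{pola}. Its input-to-state version, $\delta$-ISS, can be verified by Lyapunov functions and contraction metrics \cite{angeli,lohmiller,zamani13}. For a known strict-feedback system it can be enforced by backstepping \cite{zamani11,zamani13}. These designs cancel the drift, and so they need a model.

Sundarsingh, Dey and Jagtap \cite{source} asked what can be done when the drift is unknown. They learn it by Gaussian process (GP) regression and cancel the estimate. For known scalar gains and a compact state set, they arrive at a \emph{practical} form of $\delta$-ISS, in which the model error leaves a constant offset. Invariance guarantees were added in \cite{sangeerth25}. Recently, Sangeerth, Ghosh and Jagtap \cite{sangeerth26} removed the offset, with high probability and on a compact set, for bounded external inputs and a known input matrix of full row rank. Other data-based designs use a dictionary of nonlinearities \cite{hu} or polynomial dynamics \cite{zaker}, and apply when a convex program is feasible. These results give sufficient conditions. They do not say what must be known about a system in order to make it $\delta$-ISS.

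We address that question for the vector-valued strict-feedback systems of \cite{source}, with the known scalar gains replaced by uncertain constant matrices. As in \cite{source}, and as is usual in input-to-state stabilization \cite{sontag}, the feedback is static and the external input is added to it. The answer involves a \emph{minor condition} on a set of gains: after one fixed change of bases, every matrix in the set has positive leading principal minors.
\begin{enumerate}
\item If the possible gains of each stage form a compact set satisfying the minor condition, then no model of the drift is needed. Given any growth bound on the drift and its Jacobian, one smooth feedback makes every admissible plant globally exponentially $\delta$-ISS in the backstepping coordinates (Theorem~\ref{thm:design}).
\item If an open set of actuator gains violates the condition, and the growth bound is superpolynomial, then every $C^1$ feedback fails. Some admissible plant has an unstable periodic solution, which excludes $\delta$-ISS in every metric inducing the usual topology (Theorem~\ref{thm:obstruction}).
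\end{enumerate}
Together these give a necessary and sufficient condition on the actuator gain (Theorem~\ref{thm:main}). The obstruction is specific to incremental stability. Section~\ref{sec:case} gives a family that is easily made input-to-state stable, but that no $C^1$ feedback of this form makes $\delta$-ISS.

Known signs of the leading principal minors are a standard design assumption in multivariable adaptive control \cite{morse,costa}. Adaptive stabilization of linear minimum-phase plants is possible without them \cite{byrnes}. To our knowledge, their necessity for a nonlinear stabilization problem has not been shown before.

Several ingredients are borrowed. Dominating an unknown drift is the principle of robust backstepping \cite{freeman}. Separating channel gains according to leading minors goes back to Fisher and Fuller \cite{fisher}, triangular factorizations of the gain are used in \cite{morse,costa}, and weighted maximum norms are standard in contraction theory \cite{davydov}. The converse uses the trace argument for irreducible matrix semigroups \cite{radjavi} and extremal norms \cite{wirth}. Its central step bounds the growth of a map whose Jacobians lie near a convex cone containing no rank-one matrix. That step is related to Kovalev's work on monotone maps \cite{kovalev} and to estimates for cone-valued fields \cite{guerra}, and we prove it directly.

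\section{Incremental Input-to-State Stability}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|v\|_\infty$ for the essential supremum of $|v(t)|$. The identity matrix is $\Id$, the first coordinate vector is $e_1$, the unit sphere of $\R^n$ is $\Sph$, and $\langle X,Y\rangle=\tr(X^\top Y)$. The Jacobian of $g$ is $Dg$, and smooth means $C^\infty$. The comparison classes $\mathcal{K}_\infty$ and $\mathcal{KL}$ have their usual meaning.

The logarithmic norm associated with an induced matrix norm $\|\cdot\|_*$ is
\[
\mu(A)=\lim_{t\downarrow0}\frac{\|\Id+tA\|_*-1}{t}.
\]
It is continuous, subadditive and positively homogeneous. It satisfies $|\mu(A)|\le\|A\|_*$ and $\mu(A+s\Id)=\mu(A)+s$, and it bounds the real parts of the eigenvalues of $A$ from above. Moreover, $\mu(A)\le0$ if and only if $\|e^{tA}\|_*\le1$ for all $t\ge0$.

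\subsection{Control System}
Consider $\dot\xi=F(\xi,v)$, where $F:\R^d\times\R^n\to\R^d$ is $C^1$. Inputs are measurable and essentially bounded, but no bound on them is fixed in advance. The solution with initial state $x$ and input $v$ is denoted by $\xi_{xv}$. The system is \emph{forward complete} if all these solutions exist for all $t\ge0$.

\subsection{Incremental Stability and Periodic Solutions}
Following \cite{zamani11,source}, we let the metric be part of the definition.

\begin{definition}\label{def:diss}
A forward complete system is \emph{$\delta$-ISS} if there are a metric $\dd$ inducing the usual topology of $\R^d$, and functions $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}_\infty$, such that
\begin{equation}\label{eq:diss}
\dd(\xi_{xv}(t),\xi_{x'v'}(t))\le\beta(\dd(x,x'),t)+\gamma(\|v-v'\|_\infty)
\end{equation}
for all initial states $x,x'$, all inputs $v,v'$ and all $t\ge0$.
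\end{definition}

The practical notion of \cite{source} adds a positive constant to the right side of \eqref{eq:diss}.

A $T$-periodic solution under a continuous $T$-periodic input is called \emph{unstable} if its monodromy matrix has spectral radius greater than one. This includes an equilibrium under a constant input whose Jacobian has an eigenvalue with positive real part.

\begin{lemma}\label{lem:periodic}
A $\delta$-ISS system has no unstable periodic solution.
\end{lemma}
\begin{proof}
Let $v$ and $\xi_{xv}$ be $T$-periodic. Apply \eqref{eq:diss} with $v'=v$ at the times $T,2T,\dots$. Since $\dd$ induces the usual topology, $x$ is a Lyapunov stable fixed point of the $C^1$ map $x'\mapsto\xi_{x'v}(T)$. The derivative of this map at $x$ is the monodromy matrix. By the theorem on instability by linearization, its spectral radius is at most one.
\end{proof}

\section{System Description}
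\subsection{Strict-Feedback Form}
Let $h,n\ge1$ and $d=hn$. The plant and the controller are
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_i&=f_i(\nu_i)+B_ix_{i+1},\qquad 1\le i<h,\\
\dot x_h&=f_h(\nu_h)+B_hu,\qquad u=k(x)+v,
\end{aligned}
\end{equation}
where $x_i,u,v\in\R^n$, $\nu_i=(x_1,\dots,x_i)$ and $x=\nu_h$. The gains $B_i$ are constant invertible matrices. We call $B_1,\dots,B_{h-1}$ the \emph{inner gains} and $B_h$ the \emph{actuator gain}. The signal $v$ may be a command or an actuator disturbance. The systems of \cite{source} have $B_i=b_i\Id$ with $b_i$ known.

\begin{definition}
An \emph{envelope} is a continuous nondecreasing function $\rho:[0,\infty)\to(0,\infty)$. It is \emph{superpolynomial} if $\sup_r\rho(r)/(1+r)^m=\infty$ for every $m$. The class $\cF_\rho$ consists of all $C^1$ drifts $f=(f_1,\dots,f_h)$ such that
\[
|f_i(\nu)|\le\rho(|\nu|),\qquad\|Df_i(\nu)\|\le\rho(|\nu|)\qquad(1\le i\le h,\ \nu\in\R^{in}).
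\]
\end{definition}

\begin{assumption}\label{ass:info}
The designer knows an envelope $\rho$ with $f\in\cF_\rho$ and nonempty sets $\cB_i$ with $B_i\in\cB_i$. The feedback $k$ may depend on no other information about the plant.
\end{assumption}

Every $C^1$ drift belongs to some $\cF_\rho$. In particular, no global Lipschitz condition is imposed.

\subsection{The Minor Condition}
\begin{definition}\label{def:minor}
A set $\cB\subset\R^{n\times n}$ satisfies the \emph{minor condition} if there are invertible matrices $\Theta$ and $W$ such that, for every $B\in\cB$, all $n$ leading principal minors of $\Theta BW$ are positive.
\end{definition}

A single invertible matrix satisfies the condition. So does any set on which each leading principal minor is nonzero and has a fixed sign, as one sees by taking $W$ diagonal. This covers the matrices with $B+B^\top$ positive definite. Taking $W=\hat B^{-1}$, the condition also holds for the set $\{B:\|B\hat B^{-1}-\Id\|<1\}$ around an invertible estimate $\hat B$.

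\section{Backstepping Control Design Scheme}
Robust backstepping multiplies each error variable by a large state-dependent gain. In an incremental estimate, the gradient of that gain also appears, and it may exceed the gain itself. We need instead a feedback whose gradient is as large as we please and has an almost constant direction.

\begin{lemma}\label{lem:steep}
Let $\ell$ be a linear form on $\R^p$, let $\varepsilon>0$, and let $R:\R^p\to\R$ be continuous. There is a smooth function $g:\R^p\to\R$ with $g(0)=0$ such that, for all $z$,
\[
Dg(z)=a(z)\big(\ell+\eta(z)\big),\qquad a(z)>0,\qquad a(z)\ge R(z),\qquad\|\eta(z)\|\le\varepsilon.
\]
\end{lemma}
\begin{proof}
Choose a smooth odd function $\Phi$ with $\Phi'>0$ and $\Phi'(s)\ge\max\{R(z):\varepsilon|z|\le|s|\}$. This is possible because the right side is even and locally bounded in $s$. Put
\[
r(z)=\varepsilon\sqrt{1+|z|^2},\qquad g(z)=\Phi(\ell z+r(z))+\Phi(\ell z-r(z)).
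\]
With $a_\pm=\Phi'(\ell z\pm r(z))$ and $a=a_++a_-$, we have $Dg=a\ell+(a_+-a_-)Dr$. Since $\|Dr\|\le\varepsilon$, the bound on $\eta$ follows. One of the numbers $|\ell z\pm r(z)|$ is at least $r(z)\ge\varepsilon|z|$, so $a(z)\ge R(z)$.
\end{proof}

\begin{theorem}\label{thm:design}
Let $\cB_1,\dots,\cB_h$ be compact sets, each satisfying the minor condition. There is a constant $C$, depending only on these sets, with the following property. For every envelope $\rho$ and all $\lambda,\gamma_0>0$, there are a smooth feedback $k$ and a smooth diffeomorphism $\varphi$ of $\R^d$ such that, for all $f\in\cF_\rho$ and $B_i\in\cB_i$, the closed loop \eqref{eq:plant} is forward complete and
\begin{equation}\label{eq:exp}
\dd(\xi_{xv}(t),\xi_{x'v'}(t))\le Ce^{-\lambda t}\dd(x,x')+\gamma_0\|v-v'\|_\infty
\end{equation}
for all $x,x',v,v'$ and $t\ge0$. Here $\dd(x,x')=|\varphi(x)-\varphi(x')|$.
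\end{theorem}

\begin{proof}
\emph{Step 1: a norm adapted to the gains.} Let $\Theta_i,W_i$ be the matrices of Definition~\ref{def:minor} for $\cB_i$. Gaussian elimination gives
\[
\Theta_iB_iW_i=L_iU_i,
\]
where $L_i$ is unit lower triangular and $U_i$ is upper triangular with positive diagonal. Both factors depend continuously on $B_i$. By compactness, one constant $M\ge1$ bounds the absolute values of the entries of $L_i$ and $U_i$, the numbers $1/(U_i)_{jj}$, and the norms $\|L_i^{-1}\Theta_i\|$ and $\|L_i^{-1}\Theta_iB_i\|$. Put $q=1+4M$. For $z=(z_1,\dots,z_h)\in\R^d$ define
\[
w_i=L_i^{-1}\Theta_iz_i,\qquad N(z)=\max_{i\le h,\ j\le n}q^{1-j}|w_{ij}|.
\]
There is $c\ge1$ with $c^{-1}|z|\le N(z)\le c|z|$ for all admissible gains. The norm $N$ depends on the true gains, but it is used only in the analysis. Set $\bar\lambda=\max\{\lambda,cM/\gamma_0\}$.

\emph{Step 2: the controller.} Write $Z_i=(z_1,\dots,z_i)$. We construct smooth maps $\psi_i=-W_ig_i$, with $g_i=(g_{i1},\dots,g_{in})^\top$, and put
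\begin{equation}\label{eq:law}
z_1=x_1,\qquad z_{i+1}=x_{i+1}-\psi_i(Z_i)\quad(i<h),\qquad k(x)=\psi_h(Z_h).
\end{equation}
The map $\varphi:x\mapsto z$ is triangular and has a smooth global inverse. With $z_{h+1}:=v$, the closed loop becomes
\[
\dot z_i=F_i(Z_i)+B_i\big(z_{i+1}+\psi_i(Z_i)\big),
\]
where
\begin{equation}\label{eq:F}
F_i(Z_i)=f_i(\nu_i)-\sum_{l<i}\frac{\partial\psi_{i-1}}{\partial z_l}(Z_{i-1})\Big(F_l(Z_l)+B_l\big(z_{l+1}+\psi_l(Z_l)\big)\Big).
\end{equation}
Suppose that $\psi_1,\dots,\psi_{i-1}$ have been chosen. Formula \eqref{eq:F} involves no other part of the controller. By induction, it shows that $F_i$ is $C^1$, and that $F_i$ and $DF_i$ are bounded on bounded sets uniformly over all admissible plants. Hence there is a continuous function $R_i$, independent of the plant, with $\|DF_i\|\le R_i$.

Now choose $g_{in},g_{i,n-1},\dots,g_{i1}$, in this order. For $g_{ij}$, apply Lemma~\ref{lem:steep} on $\R^{in}$ with $\ell_{ij}Z_i=(\Theta_iz_i)_j$ and $\varepsilon=1/(4c)$, so that $Dg_{ij}=a_{ij}(\ell_{ij}+\eta_{ij})$ with
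\begin{equation}\label{eq:gain}
a_{ij}\ge2M\Big(\bar\lambda+cM\Big(1+R_i+\sum_{l>j}\|Dg_{il}\|\Big)\Big).
\end{equation}
This defines $\psi_i$ independently of the plant.

\emph{Step 3: the incremental estimate.} In the variables $w_i$,
\begin{equation}\label{eq:w}
\dot w_i=L_i^{-1}\Theta_i\big(F_i(Z_i)+B_iz_{i+1}\big)-U_ig_i(Z_i).
\end{equation}
Take two solutions $z,z'$ of the same closed loop, with inputs $v,v'$. Denote differences by $\Delta$ and put $V=N(\Delta z)$. The function $V$ is the maximum of the finitely many locally absolutely continuous functions $\pm q^{1-j}\Delta w_{ij}$. At almost every time, its derivative equals that of any one attaining the maximum. Fix such a time, and choose $i$, $j$ and $s\in\{-1,1\}$ with $s\Delta w_{ij}=q^{j-1}V$. Since $\Theta_iz_i=L_iw_i$,
\[
s\,\ell_{ij}\Delta Z_i\ge q^{j-1}V-M\sum_{l<j}q^{l-1}V\ge\tfrac34q^{j-1}V\ge\tfrac34V.
\]
Also $|\eta_{ij}\Delta Z_i|\le\varepsilon cV=V/4$. Thus, at every point $p\in\R^{in}$,
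\[
s\,Dg_{ij}(p)\Delta Z_i\ge\tfrac12a_{ij}(p)V.
\]
Subtract the two copies of \eqref{eq:w} and integrate along $p_\tau=Z_i'+\tau\Delta Z_i$. Since $U_i$ is upper triangular, \eqref{eq:gain} gives
\begin{align*}
s\Delta\dot w_{ij}
&\le V\int_0^1\Big(cMR_i+cM\sum_{l>j}\|Dg_{il}\|-\frac{a_{ij}}{2M}\Big)(p_\tau)\,d\tau+M|\Delta z_{i+1}|\\
&\le-(\bar\lambda+cM)V+M|\Delta z_{i+1}|.
\end{align*}
To account for the weight $q^{1-j}$, note that the estimates above give $s\,Dg_{ij}(p)\Delta Z_i\ge\frac12a_{ij}(p)q^{j-1}V$, because $\frac34q^{j-1}-\frac14\ge\frac12q^{j-1}$. Since $q^{j-1}\ge1$, the same calculation yields
\[
s\Delta\dot w_{ij}\le-(\bar\lambda+cM)q^{j-1}V+M|\Delta z_{i+1}|.
\]
For $i<h$ we have $|\Delta z_{i+1}|\le cV$, and for $i=h$ we have $\Delta z_{i+1}=v-v'$. Dividing by $q^{j-1}$, we obtain
\begin{equation}\label{eq:V}
\dot V\le-\bar\lambda V+M|v-v'|\qquad\text{almost everywhere}.
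\end{equation}

Since $g_i(0)=0$, the pair $z'\equiv0$, $v'\equiv0$ satisfies \eqref{eq:w} up to the constants $L_i^{-1}\Theta_iF_i(0)$. The same argument therefore gives
\[
\frac{d}{dt}N(z)\le-\bar\lambda N(z)+M|v|+M\max_i|F_i(0)|,
\]
which proves forward completeness. Integrating \eqref{eq:V} gives \eqref{eq:exp} with $C=c^2$.
\end{proof}

\begin{remark}
The metric $\dd$ depends on the design but not on the plant. It is complete, it is equivalent to the Euclidean metric on compact sets, and it dominates $|x_1-x_1'|$. The feedback may grow very rapidly, and we make no claim about control effort.
\end{remark}

The usual priors of GP regression supply an envelope before any sample is taken.

\begin{corollary}\label{cor:gp}
Let the gain sets be as in Theorem~\ref{thm:design}; for example, let $B_i=b_i\Id$ with known $b_i\ne0$.
\begin{enumerate}
\item[(a)] Suppose that each component of $f_i$ has norm at most a known constant $b$ in the reproducing kernel Hilbert space of a known $C^2$ kernel $\mathsf{k}_i$ on all of $\R^{in}$. Then one smooth feedback gives \eqref{eq:exp} for all such drifts.
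\item[(b)] Suppose that $f$ is random, with a known law and $C^1$ sample paths. For every $\epsilon\in(0,1)$, one smooth feedback gives \eqref{eq:exp} with probability at least $1-\epsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (a), the reproducing property and \cite[Corollary 4.36]{steinwart} show that the components $f_{ij}$ are $C^1$, with
\[
|f_{ij}(\nu)|^2\le b^2\,\mathsf{k}_i(\nu,\nu),\qquad|\partial_lf_{ij}(\nu)|^2\le b^2\,\partial_l\partial_l'\mathsf{k}_i(\nu,\nu).
\]
Here $\partial_l'$ acts on the second argument. These known continuous bounds give an envelope.

In case (b), for each integer $m\ge1$ choose $r_m$ such that, with probability at least $1-2^{-m}\epsilon$, all the $|f_i|$ and $\|Df_i\|$ are at most $r_m$ on the balls of radius $m$. Any envelope with $\rho(m-1)\ge r_m$ for all $m$ satisfies $\mathbb{P}(f\in\cF_\rho)\ge1-\epsilon$. In both cases Theorem~\ref{thm:design} applies.
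\end{proof}

\section{Necessity of the Minor Condition}
We now consider an arbitrary $C^1$ feedback. Rapidly oscillating inputs will show that its symmetrized Jacobians with respect to $x_h$ must be dissipative in a common norm. Fast growth then produces a dissipative matrix of rank one. Such a matrix gives one positive pivot and reduces the dimension by one.

Let $\Pi\in\R^{d\times n}$ be the inclusion $\Pi y=(0,\dots,0,y)$. Given $r_0,\epsilon>0$, let $\cF_\rho(r_0,\epsilon)$ be the set of $f\in\cF_\rho$ such that $f_1=\dots=f_{h-1}=0$, while $f_h$ is smooth, has compact support in $\{|x|>r_0\}$, and satisfies $|f_h|\le\epsilon$.

\begin{lemma}\label{lem:norm}
There is $c_0>0$, depending only on $d$, with the following property. Fix an envelope $\rho$, numbers $r_0,\epsilon>0$, invertible gains with $B_h=B$, and a $C^1$ feedback $k$. Put
\begin{equation}\label{eq:kappa}
\kappa(y)=\tfrac12\big(k(-\Pi y)-k(\Pi y)\big).
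\end{equation}
Suppose that, for every $f\in\cF_\rho(r_0,\epsilon)$, the closed loop has no unstable periodic solution. Then there are a norm on $\R^n$, with logarithmic norm $\mu_B$, and a constant $c_B$ such that
\begin{equation}\label{eq:mu}
\mu_B\big(-BD\kappa(y)\big)\le c_B-c_0\rho(|y|)\qquad\text{for all }|y|>r_0.
\end{equation}
\end{lemma}

\begin{proof}
Let $A_0\in\R^{d\times d}$ have blocks $B_i$ in positions $(i,i+1)$ and zeros elsewhere. For the drifts under consideration, the closed loop is
\[
\dot x=A_0x+\Pi\big(f_h(x)+Bk(x)+Bv\big).
\]
Fix a smooth function $\chi:\R^d\to[0,1]$, supported in the unit ball and equal to one near zero. Put $c_0=1/(2+2\max\|D\chi\|)$. Call $(y,E)\in\R^n\times\R^{n\times d}$ \emph{admissible} if $|y|>r_0$ and $\|E\|<c_0\rho(|y|)$. The admissible pairs form an open set. Define
\[
K(y)=\tfrac12\big(Dk(\Pi y)+Dk(-\Pi y)\big),\qquad J(y,E)=A_0+\Pi\big(E+BK(y)\big).
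\]
Let $\cS$ be the semigroup generated by the matrices $e^{tJ(y,E)}$, with $t\ge0$ and $(y,E)$ admissible.

\emph{Step 1: every element of $\cS$ has spectral radius at most one.} Consider
\[
S=e^{t_mJ(y_m,E_m)}\cdots e^{t_1J(y_1,E_1)},\qquad t_l>0,\qquad T=t_1+\dots+t_m.
\]
The spectral radius is continuous, so we may assume that the $2m$ points $\pm y_l$ are distinct. Put
\[
f_h(x)=\sum_{l=1}^m\ \sum_{p=\pm\Pi y_l}\chi\Big(\frac{x-p}{\delta}\Big)E_l(x-p).
\]
For small $\delta$ the summands have disjoint supports. Each has size at most $\delta\|E_l\|$ and Jacobian of norm at most $\rho(|y_l|)/2$. Since $\rho$ is continuous and positive, we can fix $\delta$ so that the resulting drift lies in $\cF_\rho(r_0,\epsilon)$. It satisfies $Df_h(\pm\Pi y_l)=E_l$.

Divide $[0,T]$ into consecutive intervals of lengths $t_1,\dots,t_m$. For an integer $j\ge1$, divide the $l$th interval into $2j$ equal parts. Define a step signal that alternates between $y_l$ and $-y_l$ on these parts. Extend it periodically and convolve it with a smooth probability density supported in $[-j^{-2},j^{-2}]$. Call the result $x_h^j$. These signals are uniformly bounded and have zero mean. In each period they agree with the step signals outside a set of measure $O(1/j)$, and their zero-mean primitives are uniformly $O(1/j)$.

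For $i=h-1,\dots,1$, let $x_i^j$ be the zero-mean periodic primitive of $B_ix_{i+1}^j$. Then $x_i^j\to0$ uniformly for $i<h$. The curve $x^j$ is a periodic solution of the closed loop for the continuous periodic input
\[
v^j=B^{-1}\big(\dot x_h^j-f_h(x^j)\big)-k(x^j).
\]
The coefficient matrices of the variational equations are
\[
J^j(t)=A_0+\Pi\big(Df_h(x^j(t))+BDk(x^j(t))\big).
\]
They are uniformly bounded. Let $\bar J(t)=J(y_l,E_l)$ on the $l$th interval. By continuity of $Df_h$ and $Dk$, we have $\int_0^tJ^j\to\int_0^t\bar J$ for every $t\in[0,T]$. Thus $J^j\to\bar J$ weakly-$*$ in $L^\infty$.

The fundamental matrices are uniformly bounded and uniformly Lipschitz. Every uniform limit of a subsequence solves $X(t)=\Id+\int_0^t\bar JX$. Hence the monodromy matrices converge to $S$. Each has spectral radius at most one by hypothesis, and so does $S$.

\emph{Step 2: $\cS$ is bounded.} The linear span $\mathcal{A}$ of $\cS$ is an algebra. Differentiating at $t=0$ shows that it contains $J(y,E)$ for every admissible pair. Taking differences at a fixed $y$ and rescaling, we see that it contains $\Pi E$ for every $E\in\R^{n\times d}$. It therefore contains $A_0$, and all the matrices $A_0^l\Pi E$. The inner gains are invertible, so $[\Pi,A_0\Pi,\dots,A_0^{h-1}\Pi]$ has rank $d$. It follows that $\mathcal{A}=\R^{d\times d}$.

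Choose a basis $S_1,\dots,S_{d^2}$ of $\R^{d\times d}$ from $\cS$. By Step 1, $|\tr(SS_l)|\le d$ for all $S\in\cS$ and all $l$. The functionals $X\mapsto\tr(XS_l)$ form a basis of the dual space, so $\cS$ is bounded.

\emph{Step 3: the norm.} The formula $|\zeta|_*=\sup_{S\in\cS}|S\zeta|$ defines a norm on $\R^d$ in which every element of $\cS$ is nonexpansive. Its logarithmic norm satisfies $\mu_*(J(y,E))\le0$ for admissible pairs. Hence
\[
\mu_*\big(\Pi(E+BK(y))\big)\le\|A_0\|_*=:c_B.
\]
The matrix on the left leaves the range of $\Pi$ invariant. Restriction to an invariant subspace does not increase a logarithmic norm. For the norm $|y|_B=|\Pi y|_*$, we obtain
\[
\mu_B\big(E\Pi+BK(y)\Pi\big)\le c_B.
\]
Finally, $K(y)\Pi=-D\kappa(y)$. Take $E=s\Pi^\top$ and let $s\uparrow c_0\rho(|y|)$ to get \eqref{eq:mu}.
\end{proof}

The next lemma uses the fact that $D\kappa$ is the Jacobian of a map. The differential gains provided by control contraction metrics \cite{manchester}, for example, are not subject to this constraint.

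\begin{lemma}\label{lem:growth}
Let $n\ge2$. Let $\cK\ne\{0\}$ be a closed convex cone in $\R^{n\times n}$ that satisfies $\cK\cap(-\cK)=\{0\}$ and contains no matrix of rank one. There is $m>0$, depending only on $\cK$, such that every $C^1$ map $\kappa:\R^n\to\R^n$ with
\[
\dist(D\kappa(y),\cK)=o(\|D\kappa(y)\|)\qquad(|y|\to\infty)
\]
satisfies $\int_{\Sph}\|D\kappa(r\theta)\|\,d\theta=O(r^{m-1})$ as $r\to\infty$.
\end{lemma}

\begin{proof}
Let $\mathcal{C}$ be the convex hull of $\{A\in\cK:\|A\|=1\}$. It is a compact subset of $\cK$, and it does not contain zero because $\cK\cap(-\cK)=\{0\}$. For each $\theta\in\Sph$, it is therefore disjoint from the subspace $\{w\theta^\top:w\in\R^n\}$. Separation gives a matrix $\Lambda_\theta$ with
\[
\Lambda_\theta\theta=0,\qquad\langle\Lambda_\theta,A\rangle>2\quad(A\in\mathcal{C}).
\]
For $\theta'\in\Sph$ near $\theta$, the matrix $\Lambda_\theta(\Id-\theta'\theta'^\top)$ annihilates $\theta'$ and satisfies the same inequality. A partition of unity now gives a smooth map $\Lambda:\Sph\to\R^{n\times n}$ with
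\[
\Lambda(\theta)\theta=0,\qquad\langle\Lambda(\theta),A\rangle\ge2\|A\|\qquad(\theta\in\Sph,\ A\in\cK).
\]
By the hypothesis on $\kappa$, we have $\langle\Lambda(\theta),D\kappa(r\theta)\rangle\ge\|D\kappa(r\theta)\|$ for all $\theta$ once $r$ is large.

Put $G(r)=\int_{\Sph}\|D\kappa(r\theta)\|\,d\theta$ and $H(r)=\int_{\Sph}|\kappa(r\theta)|\,d\theta$. The rows $\Lambda^1,\dots,\Lambda^n$ of $\Lambda$ are tangent vector fields on $\Sph$. Integration by parts on the sphere gives, for large $r$,
\[
G(r)\le\sum_{j=1}^n\int_{\Sph}\Lambda^j(\theta)\cdot\nabla\kappa_j(r\theta)\,d\theta
=-\frac1r\sum_{j=1}^n\int_{\Sph}\kappa_j(r\theta)\,\dive_{\Sph}\Lambda^j(\theta)\,d\theta\le\frac mrH(r),
\]
where $m>0$ depends only on $\Lambda$. The function $H$ is locally Lipschitz, and $H'\le G$ almost everywhere. Gronwall's inequality gives $H(r)=O(r^m)$, and hence $G(r)=O(r^{m-1})$.
\end{proof}

\begin{lemma}\label{lem:flag}
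Let $\cO$ be a nonempty open set of invertible $n\times n$ matrices, let $\sigma$ be a superpolynomial envelope, and let $\kappa:\R^n\to\R^n$ be $C^1$. Suppose that for each $B\in\cO$ there are a norm $|\cdot|_B$ and a radius $r_B$ such that
\begin{equation}\label{eq:hyp}
\mu_B\big(-BD\kappa(y)\big)\le-\sigma(|y|)\qquad\text{for all }|y|\ge r_B.
\end{equation}
Then $\cO$ satisfies the minor condition.
\end{lemma}

\begin{proof}
We argue by induction on $n$.

\emph{Step 1: a matrix of rank one.} The set
\[
\cK=\{A\in\R^{n\times n}:\mu_B(-BA)\le0\text{ for all }B\in\cO\}
\]
is a closed convex cone. Its elements satisfy $\tr(BA)\ge0$ for all $B\in\cO$. If both $A$ and $-A$ belong to $\cK$, the linear functional $B\mapsto\tr(BA)$ vanishes on an open set, and so $A=0$.

Applying \eqref{eq:hyp} for one fixed $B$ gives a constant $c_1>0$ with
\begin{equation}\label{eq:lower}
\|D\kappa(y)\|\ge c_1\sigma(|y|)\qquad\text{for all large }|y|.
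\end{equation}
Applying it for each $B$ separately shows that every accumulation point of $D\kappa(y)/\|D\kappa(y)\|$, as $|y|\to\infty$, lies in $\cK$. By compactness, $\cK\ne\{0\}$ and $\dist(D\kappa(y),\cK)=o(\|D\kappa(y)\|)$.

It follows that $\cK$ contains a matrix of rank one. For $n=1$ this is immediate. For $n\ge2$, Lemma~\ref{lem:growth} and \eqref{eq:lower} would otherwise bound $\sigma$ by a polynomial.

\emph{Step 2: the first pivot.} Write this matrix as $w\theta^\top$ with $|w|=|\theta|=1$. Choose orthogonal matrices $\Theta_0,W_0$ with $\Theta_0\theta=e_1$ and $W_0e_1=w$. Replace $B$ by $\Theta_0BW_0$, the map $\kappa$ by $y\mapsto W_0^\top\kappa(\Theta_0^\top y)$, and the norm by $y\mapsto|\Theta_0^\top y|_B$. This changes neither the hypothesis nor the conclusion, and now $e_1e_1^\top\in\cK$.

Thus $B_{11}=\tr(Be_1e_1^\top)\ge0$ on $\cO$. Since $\cO$ is open, $B_{11}>0$ on $\cO$. This proves the lemma for $n=1$.

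\emph{Step 3: reduction of the dimension.} Let $n\ge2$ and $B\in\cO$. The matrices
\[
e^{-tBe_1e_1^\top}=\Id-\frac{1-e^{-tB_{11}}}{B_{11}}\,Be_1e_1^\top\qquad(t\ge0)
\]
are nonexpansive in $|\cdot|_B$. So is their limit $P=\Id-Be_1e_1^\top/B_{11}$, which is a projection onto $Y=\{y:y_1=0\}$. Moreover,
\[
PB=\begin{bmatrix}0&0\\0&B'\end{bmatrix},
\]
where $B'$ is the Schur complement of $B_{11}$ in $B$.

Define $\tilde\kappa(y')=(\kappa_2,\dots,\kappa_n)(0,y')$ for $y'\in\R^{n-1}$. For $y=(0,y')$ and $\zeta=(0,\zeta')$ we have
\[
\big(0,\ \zeta'-tB'D\tilde\kappa(y')\zeta'\big)=P\big(\Id-tBD\kappa(y)\big)\zeta.
\]
Give $\R^{n-1}$ the norm $\zeta'\mapsto|(0,\zeta')|_B$, with logarithmic norm $\tilde\mu$. Because $P$ is nonexpansive,
\[
\tilde\mu\big(-B'D\tilde\kappa(y')\big)\le\mu_B\big(-BD\kappa(0,y')\big)\le-\sigma(|y'|)\qquad(|y'|\ge r_B).
\]
The map $\tilde\kappa$ does not depend on $B$. The set $\cO'=\{B':B\in\cO\}$ is open, as one sees by varying the lower right block of $B$. Its elements are invertible because $\det B=B_{11}\det B'$. For each element of $\cO'$, use the norm obtained from any one preimage.

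The induction hypothesis gives $\Theta',W'$ such that $\Theta'B'W'$ has positive leading principal minors for all $B'\in\cO'$. The matrix $\diag(1,\Theta')\,B\,\diag(1,W')$ has first entry $B_{11}$ and Schur complement $\Theta'B'W'$. Its leading principal minors are $B_{11}$ and the products of $B_{11}$ with those of $\Theta'B'W'$. All are positive.
\end{proof}

\begin{theorem}\label{thm:obstruction}
Fix invertible inner gains, a superpolynomial envelope $\rho$, and $r_0,\epsilon>0$. Let $\cO$ be an open set of invertible matrices that violates the minor condition. For every $C^1$ feedback $k$, there are $B_h\in\cO$ and $f\in\cF_\rho(r_0,\epsilon)$ for which the closed loop \eqref{eq:plant} has an unstable periodic solution. In particular, that closed loop is not $\delta$-ISS.
\end{theorem}
\begin{proof}
Suppose that some $k$ admits no such pair. Then Lemma~\ref{lem:norm} applies to every $B\in\cO$, with the same map $\kappa$ from \eqref{eq:kappa}. Since $\rho(r)\to\infty$, inequality \eqref{eq:mu} implies \eqref{eq:hyp} with $\sigma=c_0\rho/2$. By Lemma~\ref{lem:flag}, $\cO$ satisfies the minor condition, a contradiction. The last assertion is Lemma~\ref{lem:periodic}.
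\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\cB_1,\dots,\cB_{h-1}$ be nonempty compact sets satisfying the minor condition; for example, let the inner gains be known and invertible. Let $\cB_h$ be any nonempty compact set of invertible matrices. Say that $k$ \emph{succeeds on} $(\rho,\cO)$ if the closed loop \eqref{eq:plant} is $\delta$-ISS whenever $f\in\cF_\rho$, $B_i\in\cB_i$ for $i<h$, and $B_h\in\cO$. The metric and the comparison functions may depend on the plant. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cB_h$ satisfies the minor condition.
\item[(ii)] There is an open set $\cO\supset\cB_h$ such that, for every envelope $\rho$, some smooth feedback succeeds on $(\rho,\cO)$.
\item[(iii)] There are an open set $\cO\supset\cB_h$ and a superpolynomial envelope $\rho$ such that some $C^1$ feedback succeeds on $(\rho,\cO)$.
\end{enumerate}
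When these hold, the feedback in (ii) can be chosen to give \eqref{eq:exp}, with any prescribed $\lambda,\gamma_0>0$ and one metric for all plants.
\end{theorem}
\begin{proof}
If (i) holds, then by continuity the same $\Theta$ and $W$ work on a compact neighborhood of $\cB_h$. Theorem~\ref{thm:design} gives (ii) and the last assertion. Clearly (ii) implies (iii). If (iii) holds, shrink $\cO$ so that it consists of invertible matrices, and fix any admissible inner gains. By Theorem~\ref{thm:obstruction}, $\cO$ satisfies the minor condition, and so does its subset $\cB_h$.
\end{proof}

\begin{remark}
The drift in Theorem~\ref{thm:obstruction} vanishes on any prescribed ball and has arbitrarily small amplitude. The obstruction therefore survives even if the designer knows that the drift is zero on a large compact set and uniformly small elsewhere.
\end{remark}

\begin{remark}\label{rem:two}
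For $n=2$, Theorem~\ref{thm:obstruction} also holds for $\rho(r)=(1+r)^m$, with $m>0$ depending only on $\cO$. Indeed, suppose that \eqref{eq:hyp} holds. Any two gains in $\cO$ make $-BD\kappa(y)$ Hurwitz at a common point $y$, so $\det B$ has constant sign on $\cO$. Consider the cone
\[
\cK^\circ=\{A:\tr(BA)\ge0\text{ for all }B\in\cO\}\supset\cK,
\]
which does not depend on the feedback. A rank-one element of $\cK^\circ$ would give a positive first pivot as in Step 2 of Lemma~\ref{lem:flag}, and then the minor condition after a possible sign change of the second row. So there is none, and Lemma~\ref{lem:growth} applies to $\cK^\circ$. With its exponent $m$, it contradicts \eqref{eq:lower}.
\end{remark}

\section{Case Study}\label{sec:case}
We give two analytical examples. The first satisfies the minor condition for any amount of uncertainty. The second loses it at an explicit threshold.

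\subsection{Mechanical System with Unknown Inertia}
Consider
\[
\dot x_1=x_2,\qquad\mathsf{M}\dot x_2=Q(x_1,x_2)+u.
\]
The inertia matrix $\mathsf{M}$ is constant, symmetric and unknown, with eigenvalues in a known interval $[m_1,m_2]\subset(0,\infty)$. The force $Q$ is $C^1$, and only an envelope $\rho$ for $Q$ and $DQ$ is known. The drift then belongs to $\cF_{\rho/m_1}$. The possible actuator gains $\mathsf{M}^{-1}$ form a compact set of positive definite matrices, so the minor condition holds with $\Theta=W=\Id$.

By Theorem~\ref{thm:design}, one feedback makes all these systems globally $\delta$-ISS, however large $m_2/m_1$ is and however fast $\rho$ grows. A configuration-dependent inertia matrix, such as that of the manipulator in \cite{source}, is not covered by this argument.

\subsection{Planar System with Unknown Actuator Shear}
Let $h=1$ and $n=2$, and let $\theta^\perp$ denote the rotation of $\theta$ by a right angle. For $a\ge0$, consider
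\[
\dot x=f(x)+B(k(x)+v),\qquad B\in\cB^a=\{\Id+t\,\theta^\perp\theta^\top:|\theta|=1,\ |t|\le a\}.
\]
Both eigenvalues of every $B\in\cB^a$ equal one. Hence $P_BB+B^\top P_B=\Id$ has a positive definite solution, bounded uniformly in $B$. For the drift $f(x)=|x|^{p-1}x$ with $p>1$, the feedback $k(x)=-\alpha(1+|x|^{p-1})x$ gives
\[
\frac{d}{dt}\,x^\top P_Bx\le-\alpha|x|^2-(\alpha-2\|P_B\|)|x|^{p+1}+2\|P_BB\|\,|x|\,|v|.
\]
Thus a large $\alpha$ gives ordinary input-to-state stability on all of $\cB^a$, for any $a$ and $p$. The incremental problem has a different answer.

\begin{proposition}\label{prop:shear}
\leavevmode
\begin{enumerate}
\item[(a)] The set $\cB^a$ satisfies the minor condition if and only if $a<2$.
\item[(b)] Let $a>2$ and $f(x)=|x|^{p-1}x$ with $p>(a+2)/(a-2)$. For every $C^1$ feedback, some $B\in\cB^a$ and some constant input produce an unstable equilibrium.
\end{enumerate}
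\end{proposition}
\begin{proof}
We have $\tr(BA)=\tr A+t\,\theta^\top A\theta^\perp$. Express $A$ in any orthonormal frame. The values of $\theta^\top A\theta^\perp$ at $\theta=(1,\pm1)/\sqrt2$ differ by $|A_{11}-A_{22}|$. Therefore
\begin{equation}\label{eq:shear}
\min_{B\in\cB^a}\tr(BA)\le A_{11}+A_{22}-\frac a2|A_{11}-A_{22}|.
\end{equation}

(a) If $a<2$, then $B+B^\top$ is positive definite on $\cB^a$. Conversely, the minor condition gives a rank-one matrix $A=We_1e_1^\top\Theta$ with $\tr(BA)>0$ on $\cB^a$. In a frame whose second vector spans $\ker A$, we have $A_{22}=0$. Then \eqref{eq:shear} forces $a<2$.

(b) Suppose that no such equilibrium exists, and put $A=-Dk$. Every $x$ is an equilibrium for the input $v=-k(x)-B^{-1}f(x)$. The closed-loop Jacobian there has nonpositive trace, so
\begin{equation}\label{eq:trace}
\tr(BA(x))\ge\dive f(x)\ge0\qquad(x\in\R^2,\ B\in\cB^a).
\end{equation}
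In the polar frame $(e_r,e_\phi)$, inequalities \eqref{eq:shear} and \eqref{eq:trace} give $A_{rr}\le p_*A_{\phi\phi}$, where $p_*=(a+2)/(a-2)$. Put
\[
H(r)=-\int_0^{2\pi}k(re_r)\cdot e_r\,d\phi.
\]
Differentiation gives $H'(r)=\int_0^{2\pi}A_{rr}\,d\phi$, and integration by parts gives $H(r)/r=\int_0^{2\pi}A_{\phi\phi}\,d\phi$. Thus $H(r)\le H(1)r^{p_*}$ for $r\ge1$. On the other hand, \eqref{eq:trace} with $B=\Id$ and the divergence theorem give $H(r)\ge2\pi r^p$. This contradicts $p>p_*$.
\end{proof}

For $a<2$, every envelope can be handled. For $a>4$, no $C^1$ feedback $u=k(x)+v$ gives $\delta$-ISS on all of $\cB^a$, even for the known cubic drift $f(x)=|x|^2x$.

\section{Conclusion}
For strict-feedback systems with constant gains in compact sets satisfying the minor condition, a growth bound on the drift and its Jacobian is enough to obtain global $\delta$-ISS. Neither a learned model nor a practical offset is needed. For superpolynomial growth bounds, the same condition is necessary for a $C^1$ feedback $u=k(x)+v$ to succeed on an open set of actuator gains.

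We have not proved necessity for the inner gains, or for dynamic feedback, or when $v$ enters nonadditively or has a bound known in advance. For $n\ge3$, it also remains open whether failure of the minor condition is always detected by a polynomial envelope, as it is for $n=2$.

\begin{thebibliography}{99}

\bibitem{stan}
G.-B. Stan and R.~Sepulchre, ``Analysis of interconnected oscillators by dissipativity theory,'' \emph{IEEE Transactions on Automatic Control}, vol.~52, no.~2, pp.~256--270, 2007.

\bibitem{pola}
G.~Pola, A.~Girard, and P.~Tabuada, ``Approximately bisimilar symbolic models for nonlinear control systems,'' \emph{Automatica}, vol.~44, no.~10, pp.~2508--2516, 2008.

\bibitem{angeli}
D.~Angeli, ``A Lyapunov approach to incremental stability properties,'' \emph{IEEE Transactions on Automatic Control}, vol.~47, no.~3, pp.~410--421, 2002.

\bibitem{lohmiller}
W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, no.~6, pp.~683--696, 1998.

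\bibitem{zamani13}
M.~Zamani, N.~van de Wouw, and R.~Majumdar, ``Backstepping controller synthesis and characterizations of incremental stability,'' \emph{Systems \& Control Letters}, vol.~62, no.~10, pp.~949--962, 2013.

\bibitem{zamani11}
M.~Zamani and P.~Tabuada, ``Backstepping design for incremental stability,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, no.~9, pp.~2184--2189, 2011.

\bibitem{source}
D.~S. Sundarsingh, B.~S. Dey, and P.~Jagtap, ``Backstepping design for incremental input-to-state stabilization of unknown systems,'' arXiv:2411.01872, 2024.

\bibitem{sangeerth25}
P.~Sangeerth, D.~S. Sundarsingh, B.~S. Dey, and P.~Jagtap, ``Controller for incremental input-to-state practical stabilization of partially unknown systems with invariance guarantees,'' arXiv:2510.10450, 2025.

\bibitem{sangeerth26}
P.~Sangeerth, P.~Ghosh, and P.~Jagtap, ``Incremental input-to-state stabilization of partially unknown control-affine systems within prescribed safe sets,'' arXiv:2611.13556, 2026.

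\bibitem{hu}
Z.~Hu, C.~De Persis, and P.~Tesi, ``Enforcing contraction via data,'' arXiv:2401.07819, 2024.

\bibitem{zaker}
M.~Zaker, D.~Angeli, and A.~Lavaei, ``Certified learning of incremental ISS controllers for unknown nonlinear polynomial dynamics,'' arXiv:2412.03901, 2024.

\bibitem{sontag}
E.~D. Sontag, ``Smooth stabilization implies coprime factorization,'' \emph{IEEE Transactions on Automatic Control}, vol.~34, no.~4, pp.~435--443, 1989.

\bibitem{morse}
A.~S. Morse, ``A gain matrix decomposition and some of its applications,'' \emph{Systems \& Control Letters}, vol.~21, no.~1, pp.~1--10, 1993.

\bibitem{costa}
R.~R. Costa, L.~Hsu, A.~K. Imai, and P.~Kokotovi\'c, ``Lyapunov-based adaptive control of MIMO systems,'' \emph{Automatica}, vol.~39, no.~7, pp.~1251--1257, 2003.

\bibitem{byrnes}
C.~I. Byrnes and J.~C. Willems, ``Adaptive stabilization of multivariable linear systems,'' in \emph{Proceedings of the 23rd IEEE Conference on Decision and Control}, 1984.

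\bibitem{freeman}
R.~A. Freeman and P.~V. Kokotovi\'c, \emph{Robust Nonlinear Control Design}. Birkh\"auser, 1996.

\bibitem{fisher}
M.~E. Fisher and A.~T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proceedings of the Cambridge Philosophical Society}, vol.~54, pp.~417--425, 1958.

\bibitem{davydov}
A.~Davydov, S.~Jafarpour, and F.~Bullo, ``Non-Euclidean contraction theory for robust nonlinear stability,'' \emph{IEEE Transactions on Automatic Control}, vol.~67, no.~12, pp.~6667--6681, 2022.

\bibitem{radjavi}
H.~Radjavi and P.~Rosenthal, \emph{Simultaneous Triangularization}. Springer, 2000.

\bibitem{wirth}
F.~Wirth, ``The generalized spectral radius and extremal norms,'' \emph{Linear Algebra and its Applications}, vol.~342, pp.~17--40, 2002.

\bibitem{kovalev}
L.~V. Kovalev, ``Quasiconformal geometry of monotone mappings,'' \emph{Journal of the London Mathematical Society}, vol.~75, no.~2, pp.~391--408, 2007.

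\bibitem{guerra}
A.~Guerra, B.~Rai\c{t}\u{a}, and M.~Schrecker, ``Compensation phenomena for concentration effects via nonlinear elliptic estimates,'' \emph{Ars Inveniendi Analytica}, 2024.

\bibitem{steinwart}
I.~Steinwart and A.~Christmann, \emph{Support Vector Machines}. Springer, 2008.

\bibitem{manchester}
I.~R. Manchester and J.-J.~E. Slotine, ``Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~6, pp.~3046--3053, 2017.

\end{thebibliography}

\end{document}
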